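# On the Location of Gross Errors of Least Absolute Deviation Estimators for the 2-dimensional Sinusoidal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least absolute deviation (LAD) estimator of the frequency $(\lambda^0,\mu^0)$ of a 2-dimensional sinusoid is strongly consistent, but in a finite sample it can miss that frequency altogether. In this paper, we determine where it then goes when the signal is weak. The classical model of the threshold effect takes such gross errors to be uniformly distributed. For LAD we prove that this model is correct below a sharp threshold, and that above it the errors concentrate at a single point, the mirror frequency $(\pi-\lambda^0,\pi-\mu^0)$. If $N$ is the sample size and $a$ is the amplitude times the noise density at zero, the threshold is
$$\frac{Na^3}{\log N}=\frac{27\pi^2}{64-12\sqrt2\,\pi}.$$
The concentration holds for every sufficiently small fixed amplitude and extends to several components. We also obtain the asymptotics of the probability of a gross error. No moment of the noise is assumed.

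**Keywords:** 2-dimensional sinusoidal model; heavy tailed noise; large deviations; least absolute deviation estimator; threshold effect.

## 1 Introduction

Suppose that an image is observed at the pixels $n=(t,s)\in[T]\times[S]$ and that
$$y(n)=\sum_{k=1}^p\big(A_k^0\cos(\omega_k\cdot n)+B_k^0\sin(\omega_k\cdot n)\big)+\epsilon(n),\qquad \omega_k=(\lambda_k^0,\mu_k^0).\tag{1}$$
The order $p$ is known, while the amplitudes and frequencies are not. Models of this form describe the periodic part of a texture (Francos et al., 1993).

For heavy tailed noise, Kim et al. (2000) and Li and Song (2009) studied LAD estimation of 1-dimensional sinusoids. Roy, Mitra and Archak (2023) established strong consistency and asymptotic normality for (1). Recently, Naik and Kundu (2026) gave related results and a coordinate descent algorithm. These limit theorems describe the estimator when it is close to the truth.

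A frequency estimator can also select an entirely wrong optimum of its criterion. For least squares with Gaussian noise, Rife and Boorstyn (1974) approximated the probability of such a gross error and modelled its location as uniform. Quinn and Kootsookos (1994) simplified their formulas, and the uniform model remains in use (Wei et al., 2026). General exponential upper bounds for minimum contrast estimators were given by Sieders and Dzhaparidze (1987) and Golubev and Spokoiny (2009). To our knowledge, neither sharp asymptotics for the probability of a gross LAD error nor its location have been studied.

We show that a wrong LAD estimate has a preferred location. The reason is the corner of the absolute value. When two fits differ by a small amount $\Delta$ at a pixel, the difference of their absolute residuals has variance
$$\Delta^2-\tfrac23g(0)|\Delta|^3+\cdots,$$
where $g$ is the noise density. The wrong frequencies are equivalent at the quadratic level, so the one with the smallest average of $|\Delta|^3$ is the most likely to win. Against $\cos U$, this competitor turns out to be $(-1)^{t+s}\sin U$, which has the mirror frequency. Its advantage is a factor $e^{cNa^3}$, while there are of order $N$ other resolvable frequencies. The balance of these two quantities gives the threshold.

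Our probabilistic tools are classical. We use exponential tilting with a normal approximation (Bahadur and Ranga Rao, 1960), applied separately at each possible location of the extremum, in the spirit of Yakir (2013).

Section 2 states the assumptions. Sections 3 and 4 give the results for one and several components. Section 5 gives some numerical values and Section 6 concludes. The proofs are in the Appendix.

## 2 LAD methodology and model assumptions

Put $N=TS$ and $m=\min\{T,S\}$. Let $\mathcal M$ be the family of sums of $p$ sinusoids with coefficients $A_k,B_k$ in a fixed interval $[-L,L]$ and frequencies in $[0,\pi]^2$. We identify a member of $\mathcal M$ with its parameter vector. The LAD fit $\hat h$ is any measurable minimizer over $\mathcal M$ of
$$Q(h)=\sum_n|y(n)-h(n)|.$$

**Assumption 1.** The $\epsilon(n)$ are i.i.d. with median $0$ and density $g$. The density is differentiable at $0$, with $g(0)>0$ and $g'(0)=0$.

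**Assumption 2.** The signal is $f=f_1+\dots+f_p$, where
$$g(0)f_k(n)=a\,r_k\cos(\omega_k\cdot n+\varphi_k),\qquad r_p=1,\quad r_k>1\ \ (k<p).$$
The $\omega_k$ are distinct points of $(0,\pi)^2$. Modulo $2\pi$, no nonzero integer multiple of $\omega_p$ is an integer combination of $\omega_1,\dots,\omega_{p-1}$.

Assumption 1 covers the normal, Cauchy and slash laws. For $p=1$, the last condition says that at least one of $\lambda^0/\pi$ and $\mu^0/\pi$ is irrational. Only $a$, $T$ and $S$ vary below.

The *mirror frequency* of the weakest component is
$$\omega^*=(\pi,\pi)-\omega_p .$$
By Assumption 2 it differs from every $\omega_k$. Fix $\delta>0$ so that the closed discs of radius $2\delta$ around $\omega_1,\dots,\omega_p,\omega^*$ are disjoint and lie in $(0,\pi)^2$. A fit is *gross* if some $\omega_k$ is at distance at least $\delta$ from all its frequencies. Let $\mathcal G$ be the event that $\hat h$ is gross.

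We write $\langle\cdot\rangle$ for the average over pixels, $\langle h,w\rangle=\langle hw\rangle$ and $\|h\|^2=\langle|h|^2\rangle$. Frequencies are taken modulo $2\pi$. For $\nu\in[-\pi,\pi]^2$ let $d(\nu)=T|\nu^{(1)}|+S|\nu^{(2)}|$. Summing geometric series gives
$$|\langle e^{i\nu\cdot n}\rangle|\le 2\pi/d(\nu).\tag{2}$$
Finally, put
$$c_*=\frac{4\sqrt2}{9\pi}\approx0.2001,\qquad c_\infty=\frac{64}{27\pi^2}\approx0.2402,\qquad c_1=0.88\,c_\infty\approx0.2113 .$$

## 3 Asymptotic results for one component model

Let $p=1$, write $\omega=\omega_1$, and let $\hat\omega$ be the frequency of $\hat h$. The following lemma singles out the mirror frequency.

**Lemma 3.1.** *Let $U=\omega\cdot n+\varphi$ and $V=\nu_{T,S}\cdot n+\varphi_{T,S}$. Suppose that $m\to\infty$ and $\nu_{T,S}\to\nu\in[0,\pi]^2$, where $\nu\ne\omega$ and $2\nu\ne0$. Put $C_{T,S}=\frac16\langle|\cos U-\cos V|^3\rangle$.*

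1. *We have $\liminf C_{T,S}\ge c_*$. If $U+V=\pi(t+s)+\pi/2+o(1)$ uniformly in $n$, then $C_{T,S}\to c_*$.*
2. *If $d(\nu_{T,S}-\omega^*)\to\infty$, then $\liminf C_{T,S}\ge c_1$.*
3. *If $U_0$ is a uniform angle and $W$ is independent of it with $\mathbb EW^2=\frac12$, then $\frac16\mathbb E|W-\cos U_0|^3>c_1$. The value is $c_\infty$ when $W$ is the cosine of a uniform angle.*

*Proof.* See Appendix A.1. ∎

Our first theorem concerns a fixed signal.

**Theorem 3.2.** *Under Assumptions 1 and 2, there are $a_0,M>0$ such that, for every fixed $a\in(0,a_0]$ and all sufficiently large $\min\{T,S\}$,*
$$\mathbb P\big(d(\hat\omega-\omega^*)\le M\ \big|\ \mathcal G\big)\ge1-e^{-Na^3/100}.$$

*Proof.* See Appendix A.3. ∎

The next theorem locates the transition to uniformly distributed errors. Let $\Omega_\delta=\{\nu\in[0,\pi]^2:|\nu-\omega|\ge\delta\}$, with area $|\Omega_\delta|$, and let
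$$\kappa_c=\frac1{c_\infty-c_*}=\frac{27\pi^2}{64-12\sqrt2\,\pi}\approx24.94 .$$

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Suppose that $T\asymp S\to\infty$, that $a\to0$ with $Na^2\ge N^{\varepsilon}$ for some $\varepsilon>0$, and that $Na^3/\log N\to\kappa\in[0,\infty]$.*

1. *If $\kappa<\kappa_c$, the law of $\hat\omega$ given $\mathcal G$ converges weakly to the uniform law on $\Omega_\delta$, and*
$$\mathbb P(\mathcal G)=(1+o(1))\frac{|\Omega_\delta|}{192\pi}\,N^2a^2\exp\Big\{-\frac{Na^2}2-(c_\infty+o(1))Na^3\Big\}.$$
2. *If $\kappa>\kappa_c$, this law converges weakly to the point mass at $\omega^*$, and*
$$\mathbb P(\mathcal G)=Na^2\exp\Big\{-\frac{Na^2}2-(c_*+o(1))Na^3\Big\}.$$

*Proof.* See Appendix A.4. ∎

When $Na^3$ is bounded, part 1 gives an exact asymptotic equivalent of $\mathbb P(\mathcal G)$.

## 4 Asymptotic results for multiple harmonic components model

With several components, a gross error replaces the weakest frequency by its mirror image and keeps the others. For a fit $h$ with frequencies $\nu_1,\dots,\nu_p$, define
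$$d^*(h)=\min\Big\{\sum_{k<p}d(\nu_k-\omega_k)+d(\nu_p-\omega^*)\Big\},$$
where the minimum is over labellings of the $\nu_k$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with any fixed $p\ge1$.*

1. *If $a\to0$, $am\to\infty$ and $Na^3/\log N\to\infty$, then*
$$\log\mathbb P(\mathcal G)=-N\big(\tfrac12a^2+c_*a^3+o(a^3)\big).$$
2. *There are $a_0,M>0$ such that, whenever $a\le a_0$, $am\ge M$ and $Na^3\ge M\log N$,*
$$\mathbb P\big(d^*(\hat h)>M\ \big|\ \mathcal G\big)\le e^{-Na^3/100}.$$

*Proof.* See Appendix A.3. ∎

## 5 Numerical illustration

The table gives the limit of $C_{T,S}$ for three competitors. A smaller value means a more likely error.

| Competitor | Frequency | Limit of $C_{T,S}$ |
|---|---|---|
| $(-1)^{t+s}\sin U$ | mirror | $4\sqrt2/(9\pi)\approx0.2001$ |
| $\cos 3U$ | third harmonic | $128/(189\pi)\approx0.2156$ |
| $\cos V$ | generic | $64/(27\pi^2)\approx0.2402$ |

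For $T=S=300$, the threshold corresponds to $a\approx0.147$, where $Na^2/2\approx970$. The transition thus concerns very rare events, beyond the reach of direct Monte Carlo simulation.

## 6 Conclusion

For weak signals, gross errors of the LAD estimator are uniformly distributed below an explicit threshold and concentrate at the mirror frequency above it. The threshold depends on the noise only through $g(0)$. Our results do not cover $\kappa=\kappa_c$, large amplitudes, or densities with a corner at the median, such as the Laplace density. We have not made $a_0$ explicit.

## References

- Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31, 1015–1027.
- Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 311–323.
- Francos, J. M., Meiri, A. Z. and Porat, B. (1993). A unified texture model based on a 2-D Wold-like decomposition. *IEEE Trans. Signal Process.* 41, 2665–2678.
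- Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators. arXiv:0901.0655.
- Kim, T. S., Kim, H. K. and Choi, S. H. (2000). Asymptotic properties of LAD estimators of a nonlinear time series regression model. *J. Korean Statist. Soc.* 29, 187–199.
- Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.
- Kós, G. (2008). Two Turán type inequalities. *Acta Math. Hungar.* 119, 219–226.
- Li, T.-H. and Song, K.-S. (2009). Estimation of the parameters of sinusoidal signals in non-Gaussian noise. *IEEE Trans. Signal Process.* 57, 62–72.
- Naik, Z. and Kundu, D. (2026). Least absolute deviations estimation for sinusoidal models. arXiv:2606.13242.
- Quinn, B. G. and Kootsookos, P. J. (1994). Threshold behavior of the maximum likelihood estimator of frequency. *IEEE Trans. Signal Process.* 42, 3291–3294.
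- Rife, D. C. and Boorstyn, R. R. (1974). Single tone parameter estimation from discrete-time observations. *IEEE Trans. Inform. Theory* 20, 591–598.
- Roy, S., Mitra, A. and Archak, N. K. (2023). On consistency and asymptotic normality of least absolute deviation estimators for 2-dimensional sinusoidal model. arXiv:2301.03229.
- Sieders, A. and Dzhaparidze, K. (1987). A large deviation result for parameter estimators and its application to nonlinear regression analysis. *Ann. Statist.* 15, 1031–1049.
- Wei, M., Li, J., Wang, Y., Chen, H., Gao, L. and Liu, H. (2026). Deterministic DTFT interpolation for joint frequency and chirp-rate estimation: cell-uniform efficiency and threshold analysis. arXiv:2608.01756.
- Yakir, B. (2013). *Extremes in Random Fields*. Wiley.

## A Appendix

We rescale the data so that $g(0)=1$. Put
$$x=a\sqrt N,\qquad \ell=\log N,\qquad U=\omega_p\cdot n+\varphi_p .$$
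The positive constants $c,C$ may change from line to line and do not depend on $a,T,S$.

### A.1 Proof of Lemma 3.1

We have $|\cos U-\cos V|^3=8|\sin\frac{U+V}2|^3|\sin\frac{U-V}2|^3$, and
$$\Big|\sin\frac z2\Big|^3=\frac4{3\pi}\sum_{j\in\mathbb Z}\beta_je^{ijz},\qquad\beta_j=\frac9{(4j^2-1)(4j^2-9)}.$$
Here $\beta_0=1$, $\beta_1=-\frac35$, $\beta_2=\frac3{35}$, and $\beta_j>0$ for $j\ge2$. Setting $z=0$ gives $\sum_{j\ge2}\beta_j=\frac1{10}$, so $\sum_{j\ge3}\beta_j=\frac1{70}$. Multiplying the two series,
$$C_{T,S}=c_\infty\sum_{j,k}\beta_j\beta_k\big\langle e^{ij(U+V)+ik(U-V)}\big\rangle .\tag{3}$$

Pass to a subsequence along which each quantity $d\big(j(\omega+\nu_{T,S})+k(\omega-\nu_{T,S})\big)$ is bounded or tends to infinity. The pairs $(j,k)$ for which it is bounded form a group $\Lambda$. By (2) and absolute convergence, the other pairs contribute $o(1)$ to (3). If $\Lambda=\{0\}$, the limit is $c_\infty$.

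Otherwise $\Lambda=\mathbb Z(j_0,k_0)$, since it contains no pair $(j,j)$ with $j\neq0$. As $\nu\ne\pm\omega$ and $2\nu\ne0$, we have $\max(|j_0|,|k_0|)\ge2$. Up to sign, there are four cases.

- If $j_0k_0\ne0$, then $\liminf C_{T,S}\ge c_\infty(1-2\cdot\frac35\cdot\frac1{10})=c_1$.
- If one coordinate is zero and the other is at least $3$, then $\liminf C_{T,S}\ge c_\infty(1-\frac2{70})>c_1$.
- The generator $(0,2)$ is impossible, because $\omega-\nu$ is a nonzero point of $(-\pi,\pi)^2$.
- The generator $(2,0)$ forces $\omega+\nu=(\pi,\pi)$, with $d(\nu_{T,S}-\omega^*)$ bounded.

In the last case only terms with $k=0$ survive in (3). Jensen's inequality gives
$$C_{T,S}=\frac{16}{9\pi}\Big\langle\Big|\sin\frac{U+V}2\Big|^3\Big\rangle+o(1)\ge\frac{16}{9\pi}\Big\langle\sin^2\frac{U+V}2\Big\rangle^{3/2}+o(1)=c_*+o(1).$$
If $U+V=\pi(t+s)+\pi/2+o(1)$, we are in this case and $\sin^2\frac{U+V}2\to\frac12$ uniformly. This proves parts 1 and 2.

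For part 3, let $\Psi(z)=\mathbb E|z-\cos U_0|^3$, an even function. Its second derivative $6\mathbb E|z-\cos U_0|$ is nondecreasing for $z\ge0$. Hence so is $\Psi'(z)/z$, and $v\mapsto\Psi(\sqrt v)$ is convex. Therefore
$$\mathbb E\Psi(W)\ge\Psi(2^{-1/2})\ge\mathbb E(2^{-1/2}-\cos U_0)^3=\sqrt2>6c_1 .$$
The final assertion is given by the constant term of the series in (3). ∎

### A.2 Preliminary estimates

Throughout this subsection, $a\to0$ and $am\to\infty$. The first part of the next lemma is a crude discrete form of a Turán type inequality; compare Kós (2008).

**Lemma A.1.** *Let $h$ be a linear combination of at most $k$ exponentials $e^{i\nu_j\cdot n}$, and let $m$ be large in terms of $k$. Then $\|h\|_\infty\le C_k\|h\|$. If all $\nu_j$ are at distance at least $\eta$ from $\nu$, then*
$$|\langle he^{-i\nu\cdot n}\rangle|\le C_{k,\eta}\|h\|/m.$$

*Proof.* In one variable, $h$ satisfies on each progression of step $r$ a recurrence whose $k$ roots have modulus one. Thus $|h(t)|\le2^k\sum_{j=1}^k|h(t\pm jr)|$. Choose the sign towards the farther endpoint and average over $1\le r\le(T-1)/(2k)$. Doing this in both variables gives $\|h\|_\infty\le C_k\langle|h|\rangle$.

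For the second part, take $\nu=0$. There is a coordinate vector $e$ for which $\zeta=e^{i\nu_k\cdot e}$ satisfies $|1-\zeta|\ge c\eta$. The function $h(n+e)-\zeta h(n)$ has at most $k-1$ terms and is bounded by $2\|h\|_\infty$ on the rectangle shortened by one line. Its sum there is $(1-\zeta)N\langle h\rangle+O(N\|h\|_\infty/m)$. Induction on $k$ completes the proof. ∎

**The Chernoff exponent.** For $h,u\in\mathcal M$, put
$$\xi_n=|y(n)-u(n)|-|y(n)-h(n)|,\qquad D=\sum_n\xi_n=Q(u)-Q(h),$$
$$J_\tau(h,u)=-\frac1N\log\mathbb Ee^{\tau D},\qquad J(h)=\sup_{u\in\mathcal M,\ 0\le\tau\le3}J_\tau(h,u).$$
Every $\mathcal A\subset\mathcal M$ has an $N^{-2}$-net in the supremum norm with at most $N^C$ points. If $\hat h$ is within $N^{-2}$ of $h$, then $D\ge-1$ for every $u$. Markov's inequality gives
$$\mathbb P(\hat h\in\mathcal A)\le N^C\exp\{-N\inf_{\mathcal A}J\}.\tag{4}$$

Let $\rho(z)=\mathbb E(|\epsilon+z|-|\epsilon|)=z^2+\rho_1(z)$. Assumption 1 gives $\rho_1'(z)=o(z^2)$ at zero, and $\rho(z)\ge cz^2$ on bounded sets. Since $|\xi_n|\le|\Delta(n)|$, where $\Delta=h-u$, Hoeffding's lemma gives $J_\tau(h,f)\ge(c\tau-\tau^2/2)\|h-f\|^2$. By Lemma A.1,
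$$J(h)\le a^2\quad\Longrightarrow\quad\|h\|_\infty\le Ca.\tag{5}$$

Now let $h$ and $u$ be uniformly $O(a)$. As a function of $y$, the variable $\xi_n$ equals $\pm\Delta$ outside the interval between $u$ and $h$, and is linear inside it. Hence
$$\mathbb E\xi_n=\rho(f-u)-\rho(f-h),\qquad \mathbb E\xi_n^2=\Delta^2-\tfrac23|\Delta|^3+O(a^4),\qquad\mathbb E\xi_n^3=O(a^4).$$
Expanding the logarithm,
$$J_\tau(h,u)=\tau\langle\rho(f-h)-\rho(f-u)\rangle-\frac{\tau^2}2\|\Delta\|^2+\frac{\tau^2}3\langle|\Delta|^3\rangle+O(a^4).\tag{6}$$
In particular,
$$J_2(h,u)=4\langle f-u,u-h\rangle+\langle R\rangle+O(a^4),\qquad R=\tfrac43|h-u|^3+2\rho_1(f-h)-2\rho_1(f-u).\tag{7}$$

Suppose also that the frequencies of $h$ stay a fixed distance from $\omega_k$. Put $w=h-(f-f_k)$, $u=f-f_k/2$ and $b=\|f_k\|/2$. Lemma A.1 gives $\langle w,f_k\rangle=O(a^2/m)=o(a^3)$. Thus (6) equals
$$\tau(\|w\|^2+3b^2)-\tfrac12\tau^2(\|w\|^2+b^2)+O(a^3).$$
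The quadratic is maximized at some $\tau\in[1,3]$, with value $4b^2+(\|w\|^2-b^2)^2/(2\|w\|^2+2b^2)$. Therefore
$$J(h)\ge\tfrac12r_k^2a^2+\tfrac12(\|w\|-b)^2-Ca^3.\tag{8}$$

From now on, $F=f-f_p$, $u=F+f_p/2$, $b=\|f_p\|/2$ and $J_2(h)=J_2(h,u)$.

**Lemma A.2.** *For any sequence of gross fits with $J(h)\le(\frac12+o(1))a^2$,*
$$J_2(h)\ge\tfrac12a^2+(c_*-o(1))a^3 .$$
*If $d^*(h)\to\infty$, then $c_*$ can be replaced by $c_1$.*

*Proof.* We may pass to a subsequence along which the frequencies converge. By (5) and (8), their limits include $\omega_1,\dots,\omega_{p-1}$. The remaining limit $\nu$ differs from $\omega_p$, since $h$ is gross. Moreover $w=h-F$ satisfies $\|w\|=b+o(a)$. Thus $W=2w/a$ is bounded, $\langle W^2\rangle\to\frac12$, and (7) gives
$$J_2(h)=\tfrac12a^2+\tfrac16a^3\langle|W-\cos U|^3\rangle+o(a^3).\tag{9}$$

Suppose first that $2\nu=0$ or $\nu\in\{\omega_1,\dots,\omega_{p-1}\}$. By Assumption 2, no integer combination of the limiting frequencies of $W$ is a nonzero multiple of $\omega_p$. Lemma A.1 gives $\langle W^ke^{ijU}\rangle\to0$ for all $k\ge0$ and $j\ne0$. So in every limit of the empirical law of $(W,U)$, the angle is uniform and independent of $W$. Lemma 3.1(3) applies.

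Otherwise the $2p$ limiting frequencies $\pm\omega_k$ $(k<p)$ and $\pm\nu$ are distinct. The components of $h$ are then asymptotically orthogonal and have amplitudes $O(a)$. Let $H$ be the sum of the first $p-1$ of them. For $F'=(1+\eta)F$ or $F'=(1+\eta)H$, with $|\eta|\le1$, (7) gives
$$J(h)\ge J_2(h,F'+f_p/2)=\tfrac12a^2+4\langle F-F',F'-H\rangle+o(a^2).$$
For the two choices, the inner product equals, respectively,
$$\eta\langle F,H-F\rangle-\eta^2\|F\|^2,\qquad-\eta\langle H,H-F\rangle-\eta^2\|H\|^2 .$$
Both are at most $o(a^2)$ for every fixed $\eta\in[-1,1]$. Hence both linear coefficients are $o(a^2)$, which gives $\|H-F\|=o(a)$.

By (2), $d(\nu_k-\omega_k)$ is therefore bounded for $k<p$. Also $W=\cos V+o(1)$ uniformly, where $V$ is the phase of the last component. Lemma 3.1(1) and (2) finish the proof. ∎

**The tilted law.** Let $h=F+w\in\mathcal M$, where $w$ is one sinusoid with $\|w\|\le Ca$, whose frequency $\nu$ is at distance at least $\delta$ from every $\omega_k$. Define $\mathbb P_h$ by
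$$d\mathbb P=e^{-NJ_2(h)-2D}\,d\mathbb P_h .\tag{10}$$
The pixels remain independent under $\mathbb P_h$, with densities $(1+O(a))g(y-f(n))$. Expanding $e^{2\xi_n}$ gives $\mathbb E_h\operatorname{sgn}(y-z)=2(f+\Delta-z)+O(a^2)$ for $z=O(a)$. Consequently,
$$\mathbb E_h\operatorname{sgn}(y-u)=2w+O(a^2),\qquad\mathbb E_h\operatorname{sgn}(y-h)=f_p+O(a^2),\tag{11}$$
and, on integrating in $z$ from $u$ to $h$,
$$\mathbb E_hD=N(\|w\|^2-b^2)+O(Na^3).\tag{12}$$
The summands of $D$ are $O(a)$, and its variance is of order $x^2$. The Berry–Esseen error is thus $O(a/x)$. For every interval $I$ of length one,
$$\mathbb P_h(D\in I)\le C/x,\qquad\text{and}\qquad\mathbb P_h(D\in I)\ge c/x\ \text{ if }\mathbb E_hD\in I.\tag{13}$$

The tilted densities are bounded below near zero. By convexity, for $h_0\in\{u,h\}$ and $h'\in\mathcal M$,
$$\mathbb E_h[Q(h')-Q(h_0)]\ge cN\|h'-h_0\|^2-N\langle\mathbb E_h\operatorname{sgn}(y-h_0),h'-h_0\rangle.\tag{14}$$
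By (11) and Lemma A.1, the last term is $O(Na^2\|h'-h_0\|)$ in each of the following cases:

- (a) $h_0=h$, and $h'$ has no frequency within $\delta/2$ of $\omega_p$;
- (b) $h_0=u$, $w$ has amplitude $O(a)$, and the frequencies of $h'$ are at distance at least $\delta/2$ from $\pm\nu$.

Apply Hoeffding's inequality on a net. With $\mathbb P_h$-probability at least $1-N^{-2}$, simultaneously in all these cases,
$$Q(h')-Q(h_0)\ge cN\|h'-h_0\|^2-C\big(Na^2+\sqrt{N\ell}\big)\|h'-h_0\|-1.\tag{15}$$

### A.3 Proof of Theorems 3.2 and 4.1

Assume the conditions of Theorem 4.1(1). The upper bound follows from (4) and Lemma A.2.

For the lower bound, fix $\eta\in(0,1)$ and take $w=B(-1)^{t+s}\sin U$. By (12) and continuity, we can choose $B=a/2+O(a^2)$ so that $\mathbb E_hD=\eta Na^3$. By (7) and Lemma 3.1(1),
$$J_2(h)=\tfrac12a^2+(c_*+o(1))a^3.$$
Every fit $h'$ that is not gross falls under case (b). On the event (15), it satisfies
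$$Q(h')\ge Q(u)-C(Na^4+\ell)=Q(u)-o(Na^3).$$
If also $D\in[\eta Na^3,\eta Na^3+1]$, then $h$ beats all these fits, so $\mathcal G$ occurs. By (10) and (13),
$$\mathbb P(\mathcal G)\ge e^{-NJ_2(h)-2\eta Na^3-2}\,(c/x-N^{-2}).$$
Since $\log x=o(Na^3)$ and $\eta$ is arbitrary, part 1 follows.

Suppose that part 2 fails with $a_0=1/M$ for every integer $M$. The counterexamples form a sequence satisfying the conditions of part 1, with $M\to\infty$. Along it, (4), Lemma A.2 and part 1 give
$$\mathbb P(d^*(\hat h)>M\mid\mathcal G)\le\exp\{-(c_1-c_*-o(1))Na^3\}.$$
This is a contradiction, because $c_1-c_*>1/100$. Theorem 3.2 is the case $p=1$ with $a$ fixed. ∎

### A.4 Proof of Theorem 3.3

The case $\kappa=\infty$ follows from Theorem 4.1. Let $\kappa<\infty$. Then
$$u=\tfrac a2\cos U,\qquad m\asymp\sqrt N,\qquad N^{\varepsilon/2}\le x\le N^{1/6+o(1)},\qquad Na^3=O(\ell).$$
In particular, $Na^4$ and $x^2/m$ are $O(N^{-c})$, where $c$ may depend on $\varepsilon$.

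Let $\mathcal S$ be the set of gross fits with $NJ(h)\le x^2/2+\ell^2/4$. By (4),
$$\mathbb P(\mathcal G,\ \hat h\notin\mathcal S)\le N^Ce^{-x^2/2-\ell^2/4},$$
which is negligible in all that follows. By (5) and (8), each $h\in\mathcal S$ satisfies $|\,\|h\|-b\,|\le\ell/\sqrt N$. We divide the frequency square into *cells* of size $T^{-1}\times S^{-1}$.

**Step 1: an upper bound for each cell.** We claim that, uniformly over cells $\mathcal C$,
$$\mathbb P(\hat h\in\mathcal S_{\mathcal C})\le x^2N^{o(1)}\sup_{h\in\mathcal S_{\mathcal C}}e^{-NJ_2(h)},\tag{16}$$
where $\mathcal S_{\mathcal C}$ consists of the members of $\mathcal S$ with frequency in $\mathcal C$.

We first cover $\mathcal S_{\mathcal C}$. If $d(2\nu)\ge4\pi$ on the cell, then (2) shows that the basis $\cos(\nu\cdot n),\sin(\nu\cdot n)$ is uniformly well conditioned.

Otherwise the cell is near a corner $\nu^0\in\{0,\pi\}^2$. Write $\nu=\nu^0+r(e_1/T,e_2/S)$, with $|e|=1$ and $0\le r\le C$. Let $\bar n$ be $(t/T,s/S)$ minus its average, and use the basis
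$$e^{i\nu^0\cdot n}\cos(r\,e\cdot\bar n),\qquad e^{i\nu^0\cdot n}\,\frac{\sin(r\,e\cdot\bar n)}{r},$$
extended continuously to $r=0$. These functions are real and orthogonal, have norms bounded above and below, and are uniformly Lipschitz in $(r,e)$.

In both cases the coefficients of $h$ are $O(a)$. Hence $O(x^2)$ bases suffice for accuracy $cN^{-1/2}$. For each basis, the relevant functions lie in an annulus of radius $O(a)$ and width $O(\ell/\sqrt N)$. So $\mathcal S_{\mathcal C}$ is covered by $O(x^3\ell)$ balls of radius $N^{-1/2}$ centred in it.

For a centre $h$, let $\Xi$ be the supremum of $Q(h)-Q(h')$ over gross $h'$ with $\|h'-h\|\le C/\sqrt N$. By (14), each of these differences has $\mathbb P_h$-mean at most $o(1)$. Hoeffding's inequality on a net gives $\mathbb P_h(\Xi>z+2)\le N^Ce^{-cz^2}$. Thus
$$\mathbb E_he^{4\Xi}=N^{o(1)},\qquad\mathbb P_h(\Xi>\ell^{2/3})\le N^{-2}.$$
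If $\hat h$ is one of these $h'$, then $D\ge-\Xi$. By the Cauchy–Schwarz inequality, every event $\mathcal B$ with $\mathbb P_h(\mathcal B)\le CN^{-2}$ satisfies
$$\mathbb E_h[e^{-2D};\ \mathcal B,\ D\ge-\Xi]\le N^{-1+o(1)}.\tag{17}$$
By (13), $\mathbb E_h[e^{-2D};D\ge-\ell^{2/3}]\le N^{o(1)}/x$. Hence, by (10), each ball contributes at most $N^{o(1)}x^{-1}e^{-NJ_2(h)}$. This proves (16).

**Step 2: the exponent is the same in most cells.** Call a cell *resonant* if it contains a $\nu$ with $d(j\omega+k\nu)<\ell^7$ for some integers $|j|\le\ell^2$ and $0<|k|\le\ell^2$. There are only $\ell^{O(1)}$ resonant cells.

Let $h=B\cos V$ be gross, with frequency in a nonresonant cell and $\|h\|=b+O(\ell/\sqrt N)$. By (2), $B=a/2+O(\ell/\sqrt N+a\ell^{-7})$. The function $R$ in (7) has Lipschitz constant $O(a^2)$ in $h$. Replacing $B$ by $a/2$ therefore changes $N\langle R\rangle$ by $o(1)$.

After this replacement, $a^{-3}R$ is a uniformly bounded and uniformly Lipschitz function of $(U,V)$. Its Fejér mean of order $\lfloor\ell^2\rfloor$ approximates it within $O(\ell^{-2}\log\ell)$. By (2), the terms of this mean that depend on $V$ have total average $O(\ell^{-3})$.

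Let $\bar R(U)$ be the mean of $R$ over a uniform angle $V$. The first term of (7) is $a^2/2+O(a^2/m)$, and $Na^3=O(\ell)$. We obtain, uniformly,
$$NJ_2(h)=NJ_0+o(1),\qquad J_0:=\tfrac12a^2+\langle\bar R(U)\rangle=\tfrac12a^2+(c_\infty+o(1))a^3.\tag{18}$$
The last equality uses the equidistribution of $U$ and Lemma 3.1(3).

**Step 3: exact probability of a small box.** Let $\nu\in\Omega_\delta$ be at distance at least $N^{-1/4}$ from the boundary of $\Omega_\delta$. It may be resonant. Take
$$h=B\cos V,\qquad V=\nu\cdot n+\varphi,\qquad B=\frac a2+\frac j{\sqrt N},$$
with an integer $|j|\le2\ell$. For $v\in\mathbb R^4$, put
$$h_v=\Big(B+\frac{v_1}{\sqrt N}\Big)\cos\Big(V+\frac{v_2+v_3t/T+v_4s/S}{x}\Big),$$
and define $u_v$ from $u$ in the same way. The *box* at $h$ is $\{h_v:v\in[0,1)^4\}$. We claim that, uniformly,
$$\mathbb P(\hat h\in\text{box})=x^{-1}e^{-NJ_2(h)}\big(\gamma_j+O(N^{-c})\big),\tag{19}$$
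where the $\gamma_j$ are positive absolute constants with $\sum_{j\in\mathbb Z}\gamma_j=1/(384\pi^2)$.

Let $z=\sqrt N\nabla_vh_v|_{v=0}$ and $z'=\sqrt N\nabla_vu_v|_{v=0}$. Summation by parts shows that, up to $O(N^{-c})$, we have $\langle zz'^\top\rangle=0$ and $\langle zz^\top\rangle=\langle z'z'^\top\rangle=\Gamma$, where
$$\Gamma=\Big(\frac12\Big)\oplus\frac18\begin{pmatrix}1&\frac12&\frac12\\\frac12&\frac13&\frac14\\\frac12&\frac14&\frac13\end{pmatrix},\qquad\sqrt{\det\Gamma}=\frac1{384}.$$

*Localization.* Every $h'\in\mathcal M$ falls under case (a) or case (b). On the event (15), $\hat h$ is therefore within $C\sqrt{\ell/N}=o(a)$ of $h$ or of $u$.

Consider a sinusoid $h'=B'\cos V'$, with frequency $\nu'$, that is this close to $h$. Then $|\langle h'e^{-iV}\rangle|\asymp a$. If $\nu'$ were in a corner cell, summation by parts with the basis of Step 1 would make this average $O(aN^{-1/4})$. So $B'=O(a)$, and (2) gives $d(\nu'-\nu)=O(1)$. Now
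$$\|h'-h\|^2=\tfrac12\langle|B'e^{i(V'-V)}-B|^2\rangle+o(a^2),$$
so $h'=h_v$ with $v=o(x)$. In this range,
$$\sqrt N(h_v-h)=z\cdot v+O(|v|^2/x).\tag{20}$$
Since $\Gamma$ is positive definite, $|v|\le C\sqrt\ell$. The same argument applies at $u$.

*Quadratic expansions.* Put
$$Z=N^{-1/2}\sum_n\operatorname{sgn}(y-h)z,\qquad Z'=N^{-1/2}\sum_n\operatorname{sgn}(y-u)z'.$$
By (11), their means are $O(N^{-c})$. Outside an event of $\mathbb P_h$-probability $O(N^{-2})$, we have $|Z|,|Z'|\le C\sqrt\ell$ and, uniformly for $|v|\le\ell$,
$$\begin{aligned}Q(h_v)-Q(h)&=-Z\cdot v+v^\top\Gamma v+O(N^{-c}),\\ Q(u_v)-Q(u)&=-Z'\cdot v+v^\top\Gamma v+O(N^{-c}).\end{aligned}\tag{21}$$

The bound on $Z,Z'$ is Hoeffding's inequality. For (21), let $e=h_v-h$ and $\sigma=\operatorname{sgn}(y-h)$. Following Knight (1998), write the $n$th summand of $Q(h_v)-Q(h)+Z\cdot v$ as
$$\big(|y-h-e|-|y-h|+\sigma e\big)-\sigma\big(e-z\cdot v/\sqrt N\big).$$
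The first term is at most $2|e|$, vanishes unless $|y-h|\le|e|$, and has mean $(1+O(a))e^2$. The second is $O(\ell^2/(x\sqrt N))$ by (20). Its means sum to $O(a\ell^2+x\ell/m)$, by (11), Lemma A.1 and $\langle fz\rangle=O(a/m)$.

The full sum thus has mean $v^\top\Gamma v+O(N^{-c})$, variance $O(\ell^3N^{-1/2}+\ell^4x^{-2})$, and summands $O(\ell/\sqrt N)$. Bernstein's inequality on a net proves the first line of (21). The second is proved in the same way.

Write $q(Z)=Z^\top\Gamma^{-1}Z$. Minimizing the two expansions shows that, up to margins $O(N^{-c})$ in the inequalities, $\hat h$ lies in the box exactly when
$$\tfrac12\Gamma^{-1}Z\in[0,1)^4,\qquad D>\tfrac14\big(q(Z')-q(Z)\big).\tag{22}$$

*Normal approximation.* Put $Y=Z_1+j-2D/x$. At each pixel, except with probability $O(a)$, the two signs agree and $\xi_n=\sigma(h-u)$. Also $\mathbb E_hD/x=j/2+O(N^{-c})$ by (12). Hence $Y-Z_1'$ has mean and variance $O(N^{-c})$, and its centred summands are $O(N^{-1/2})$. By Bernstein's inequality, it is $O(N^{-c})$ outside an event of probability $O(N^{-2})$.

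The vector $(Z,Y,Z_2',Z_3',Z_4')$ has mean $O(N^{-c})$ and covariance $\Gamma\oplus\Gamma+O(N^{-c})$. We use the theorem of Bentkus (2005). If independent centred vectors $X_i\in\mathbb R^k$ have a sum with invertible covariance $\Sigma$, then the law of the sum differs from $N(0,\Sigma)$ on every convex set by at most $Ck^{1/4}\sum_i\mathbb E|\Sigma^{-1/2}X_i|^3$. Here this error is $O(N^{-1/2})$.

Let $\psi$ be the $N(0,\Gamma\oplus\Gamma)$ density and let $\eta=N^{-1/30}$. Consider a cube of side $\eta$ in the eight coordinates $(Z,Z_2',Z_3',Z_4',D)$, all of size $O(\ell)$. Since $N^{-1/2}x\eta^{-8}\le N^{-1/15+o(1)}$, its probability is
$$2\eta^8x^{-1}\big(\psi(Z,Z_1+j,Z_2',Z_3',Z_4')+O(N^{-c})\big).$$

We now compute $\mathbb E_h[e^{-2D};\hat h\in\text{box}]$. The exceptional events contribute at most $N^{-1+o(1)}$, by the argument for (17). On (22) we have $D\ge-C$, and the part $D>\ell$ contributes at most $N^{-2}$. Sum over the remaining cubes. Those meeting the margins of (22) have total volume $O(N^{-c})$. Integrating in $D$ and using (10), we obtain (19) with
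$$\gamma_j=\frac1{(2\pi)^4\det\Gamma}\int_{2\Gamma[0,1]^4}\int_{\mathbb R^3}e^{-q(Z_1+j,Z_2',Z_3',Z_4')}\,dZ_2'\,dZ_3'\,dZ_4'\,dZ .$$
The set $2\Gamma[0,1]^4$ is a product with first factor $[0,1]$, and has volume $16\det\Gamma$. Also $\int_{\mathbb R^4}e^{-q}=\pi^2\sqrt{\det\Gamma}$. Hence $\sum_j\gamma_j=\sqrt{\det\Gamma}/\pi^2$, as claimed.

**Step 4: summation.** Let $\mathcal R$ be the intersection of $\Omega_\delta$ with a fixed rectangle, and suppose that it has positive area. Put $E_N=x^2e^{-x^2/2}$. Set aside the resonant cells, their neighbours, and the cells within $2N^{-1/4}$ of the boundary of $\mathcal R$. There are $O(N^{3/4})$ such cells.

At the other frequencies, every member of $\mathcal S$ has an amplitude covered by the range $|j|\le2\ell$. For each $j$ there are $(1+o(1))\,2\pi x\cdot Nx^2|\mathcal R|$ boxes. By (18) and (19), their total probability is
$$(1+o(1))\frac{|\mathcal R|}{192\pi}Nx^2e^{-NJ_0}=E_N\,N^{1-c_\infty\kappa+o(1)}.\tag{23}$$
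By (16) and (18), the nonresonant cells that were set aside contribute at most a fraction $N^{-1/4+o(1)}$ of this.

By (16) and Lemma A.2, the resonant cells contribute at most
$$E_N\,N^{-c_*\kappa+o(1)}.\tag{24}$$
Those outside any fixed neighbourhood of $\omega^*$ contribute at most $E_NN^{-c_1\kappa+o(1)}$.

Conversely, there are at least $c(x/\ell)^3$ disjoint boxes with $j=0$ and $U+V=\pi(t+s)+\pi/2+O(1/\ell)$. By (7) and Lemma 3.1(1), each has $J_2(h)=a^2/2+(c_*+o(1))a^3$. By (19), every fixed neighbourhood of $\omega^*$ therefore has probability at least $E_NN^{-c_*\kappa+o(1)}$.

If $(c_\infty-c_*)\kappa<1$, then (23) dominates (24) and is asymptotically proportional to $|\mathcal R|$. This proves part 1. If $(c_\infty-c_*)\kappa>1$, every fixed neighbourhood of $\omega^*$ dominates its complement in $\Omega_\delta$, and $\mathbb P(\mathcal G)$ is given by (24). This proves part 2. ∎
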